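# An Elementary Proof of Power-Distortion Bounds for Gaussian Sensor Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Akyol and Mitra bounded the mean squared error with which a Gaussian source, observed by several noisy sensors, can be recovered over a Gaussian multiple-access channel. This paper gives a short, self-contained proof of their source reconstruction bounds. It covers any number of sensors, any nonnegative gains, and arbitrary block codes with one channel use per source sample. The only inequalities used are those of Cauchy–Schwarz and Jensen. In particular, the required maximal correlation bound is proved in a few lines, without tensorization or orthogonal expansions. For positive gains, one further use of Cauchy–Schwarz optimizes the bounds under a weighted sum-power constraint. The argument also applies to field reconstruction. There, two of the original lower bounds are shown to fail as printed, and corrected versions are proved.

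## I. INTRODUCTION

A vehicle that gathers data from a sensor network changes its channel gains as it moves. To compare routes, it needs to know how accurately the data can be recovered for given gains and transmit powers. Akyol and Mitra [1] supplied upper and lower bounds for this purpose. They considered source reconstruction (SR), where the receiver estimates the source underlying the measurements, and field reconstruction (FR), where it estimates the measurements themselves. Their main result is the pair of SR bounds in [1, Theorem 1]. The remaining theorems of [1] optimize these bounds or reuse their proof.

The upper bound is the distortion of amplify-and-forward (AF) transmission. The difficulty lies in the lower bound, which must cover nonlinear codes of every length. Its proof in [1] adapts that of Gastpar [2], who showed that AF is optimal in a symmetric network. Lapidoth and Tinguely [3] used a related argument for a bivariate source, and Tian, Chen, Diggavi and Shamai [4] proved that AF is optimal under a more general proportionality condition. Power allocation for AF was studied by Xiao, Cui, Luo and Goldsmith [5].

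The proof in [1], [2] computes a remote rate-distortion function, applies the data processing inequality, and reduces the channel mutual information to single-letter terms. It then controls the correlation of the channel inputs by two imported theorems. One is Witsenhausen's tensorization theorem [6]. The other is the evaluation of the Gaussian maximal correlation [7], [8], usually obtained from an expansion in Hermite polynomials.

We keep the plan of [2], [3], which is to bound the received power and convert that bound into one on distortion. We carry out both steps directly on the whole block. The contributions are as follows:

- We prove [1, Theorem 1], with gains taken nonnegative as in the examples of [1], without any of the tools just listed. The correlation bound takes two uses of Cauchy–Schwarz, and the conversion to distortion takes one use of Jensen's inequality. No smoothness of the encoders or approximation argument is needed.
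- For positive gains, we replace the convex reformulations and Karush–Kuhn–Tucker calculations of [1] by one inequality with a free parameter. Two values of this parameter give [1, Theorem 2].
- We derive the FR upper bounds of [1, Theorems 3 and 4], the second for positive gains and unit field weights. The accompanying lower bounds are false as printed. We give counterexamples and prove corrected bounds that need no high-power assumption.

The statements of our two lemmas are classical. Lemma 1 is Gebelein's inequality [7] for vectors. Our proof of it combines two known ideas: the orthogonality estimate behind the one-summand case of the Dembo–Kagan–Shepp inequality [9], and the fact that a constant prefactor can be removed from a decay estimate for a reversible semigroup (see, *e.g.*, [10]). Lemma 2 is the Shannon bound for sending a Gaussian source over a Gaussian channel (see [11]). Its proof condenses the usual entropy argument into one change of measure. The splitting of the error in (9) is the standard one for remote sources [12].

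Section II describes the model, and Section III proves the bounds. Section IV gives the counterexamples, and Section V concludes. The two lemmas are proved in the appendices.

## II. COMMUNICATION MODEL

### A. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. A random vector in $\mathbb R^N$ is *standard* if its law is $\mathcal N(\boldsymbol 0,I)$. Two standard vectors $\boldsymbol G,\boldsymbol H$ are *$t$-correlated* if they are jointly Gaussian and $\mathbb E\{\boldsymbol G\boldsymbol H^T\}=tI$. All functions are measurable. Sums and products over $m$ run from $1$ to $M$.

### B. Problem Definition

Fix a block length $N$. The source $\boldsymbol S$, the sensing noises $\boldsymbol W_1,\dots,\boldsymbol W_M$ and the channel noise $\boldsymbol Z$ are independent standard vectors in $\mathbb R^N$. Sensor $m$ observes $\boldsymbol U_m$ and transmits $\boldsymbol X_m\in\mathbb R^N$, where

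$$\boldsymbol U_m=\beta_m\boldsymbol S+\boldsymbol W_m,\qquad \boldsymbol X_m=g_m(\boldsymbol U_m),\qquad \mathbb E\|\boldsymbol X_m\|^2\le NP_m. \tag{1}$$

The receiver forms its estimates from

$$\boldsymbol Y=\boldsymbol Z+\sum_m\alpha_m\boldsymbol X_m. \tag{2}$$

We take $\alpha_m,\beta_m\ge0$. This loses no generality: a sensor can change the sign of its observation or of its output, so a negative gain can be replaced by its absolute value.

The bounds are expressed through $c_m=\alpha_m\sqrt{P_m/(1+\beta_m^2)}$ and

$$A=\sum_m\beta_mc_m,\qquad B=\sum_m\beta_m^2,\qquad C=\sum_mc_m^2,\qquad Q=A^2+C. \tag{3}$$

The AF scheme sends $\boldsymbol X_m=\sqrt{P_m/(1+\beta_m^2)}\,\boldsymbol U_m$, so that

$$\boldsymbol Y=A\boldsymbol S+\sum_mc_m\boldsymbol W_m+\boldsymbol Z. \tag{4}$$

Thus $Q$ is the received signal power under AF.

For each metric, $J(\boldsymbol P)$ is the infimum of the distortion over codes with power limits $\boldsymbol P=(P_1,\dots,P_M)$. Given weights $r_m>0$ and a budget $P_T>0$, the quantity $J(P_T)$ is the infimum when $\boldsymbol P$ may also be chosen, subject to $\sum_mr_mP_m\le P_T$. All our bounds hold for each $N$ and do not depend on $N$. They therefore hold in the limit $N\to\infty$ considered in [1].

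## III. DISTORTION METRICS

### A. Source Reconstruction

The SR distortion is $\frac1N\mathbb E\|\boldsymbol S-\hat{\boldsymbol S}\|^2$, where $\hat{\boldsymbol S}$ is a function of $\boldsymbol Y$. The following is [1, Theorem 1] in the notation (3).

**Theorem 1.** *For all nonnegative gains and powers, $J_S^L(\boldsymbol P)\le J_S(\boldsymbol P)\le J_S^U(\boldsymbol P)$, where*

$$J_S^U(\boldsymbol P)=\frac{1+C}{1+Q},\qquad J_S^L(\boldsymbol P)=\frac1{1+B}\left(1+\frac B{1+Q}\right). \tag{5}$$

*Proof:* Under AF, the estimate $\hat{\boldsymbol S}=A\boldsymbol Y/(1+Q)$ has distortion $1-A^2/(1+Q)=J_S^U(\boldsymbol P)$, by (4).

Now consider any code. We may assume $\mathbb E\boldsymbol X_m=\boldsymbol 0$, since subtracting the mean does not increase the power and the receiver can add it back.

We first show that the code delivers no more power than AF. Put $\bar{\boldsymbol X}_m=\mathbb E\{\boldsymbol X_m|\boldsymbol S\}$. The vectors $\boldsymbol U_m/\sqrt{1+\beta_m^2}$ and $\boldsymbol S$ are $t$-correlated with $t=\beta_m/\sqrt{1+\beta_m^2}$. Hence Lemma 1 (Appendix A) gives

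$$\mathbb E\|\alpha_m\bar{\boldsymbol X}_m\|^2\le N\beta_m^2c_m^2. \tag{6}$$

For $m\ne k$, the inputs $\boldsymbol X_m$ and $\boldsymbol X_k$ are independent given $\boldsymbol S$, so $\mathbb E\langle\boldsymbol X_m,\boldsymbol X_k\rangle=\mathbb E\langle\bar{\boldsymbol X}_m,\bar{\boldsymbol X}_k\rangle$. Bounding these cross terms by Cauchy–Schwarz and (6), and the diagonal terms by (1), we get

$$\frac1N\,\mathbb E\Big\|\sum_m\alpha_m\boldsymbol X_m\Big\|^2\le\sum_m(1+\beta_m^2)c_m^2+\sum_{m\ne k}\beta_mc_m\beta_kc_k=Q. \tag{7}$$

Next, let $\boldsymbol V=\frac1{1+B}\sum_m\beta_m\boldsymbol U_m$. The vector

$$\boldsymbol S-\boldsymbol V=\frac1{1+B}\Big(\boldsymbol S-\sum_m\beta_m\boldsymbol W_m\Big) \tag{8}$$

has covariance $\frac1{1+B}I$ and is uncorrelated with $\boldsymbol Z$ and with every $\boldsymbol U_m$. By joint Gaussianity it is independent of $(\boldsymbol U_1,\dots,\boldsymbol U_M,\boldsymbol Z)$, and hence of $(\boldsymbol V,\hat{\boldsymbol S})$. It follows that $\boldsymbol V$ has covariance $\frac B{1+B}I$ and that

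$$\frac1N\mathbb E\|\boldsymbol S-\hat{\boldsymbol S}\|^2=\frac1{1+B}+\frac1N\mathbb E\|\boldsymbol V-\hat{\boldsymbol S}\|^2. \tag{9}$$

By (7) and Lemma 2 (Appendix B) with $d=N$, the last term is at least $\frac B{(1+B)(1+Q)}$. ∎

**Remark 1.** *The gap between the bounds is*

$$J_S^U(\boldsymbol P)-J_S^L(\boldsymbol P)=\frac{BC-A^2}{(1+B)(1+Q)}.$$

*It vanishes exactly when the vectors $(c_m)$ and $(\beta_m)$ are linearly dependent. This recovers the optimality of AF in the symmetric case [2] and the proportional case [4].*

We turn to power allocation, and assume for this purpose that the gains are positive. With $w_m=r_m(1+\beta_m^2)/\alpha_m^2$, the budget constraint reads $\sum_mw_mc_m^2\le P_T$. Let $w_*=\min_mw_m$, and define

$$F(\mu)=\sum_m\frac{\beta_m^2}{w_m+\mu}=\sum_m\frac{\alpha_m^2\beta_m^2}{r_m+r_m\beta_m^2+\mu\alpha_m^2}. \tag{10}$$

For every $\mu>-w_*$ and every feasible allocation, Cauchy–Schwarz gives

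$$A^2\le F(\mu)\sum_m(w_m+\mu)c_m^2\le F(\mu)\,(P_T+\mu C). \tag{11}$$

Equality holds throughout when $c_m$ is proportional to $\beta_m/(w_m+\mu)$ and the whole budget is spent. Each allocation problem is solved by a choice of $\mu$. The next result is [1, Theorem 2], with the relevant root specified.

**Theorem 2.** *For positive gains, $J_S^L(P_T)\le J_S(P_T)\le J_S^U(P_T)$, where*

$$J_S^U(P_T)=\frac1{1+P_TF(P_T)},\qquad J_S^L(P_T)=\frac1{1+B}\left(1+\frac B{1+P_T/\lambda}\right), \tag{12}$$

*and $\lambda$ is the unique solution in $(0,w_*)$ of $\lambda F(-\lambda)=1$. These values are the minima of the two bounds in (5) over feasible allocations.*

*Proof:* Taking $\mu=P_T$ in (11) shows that the maximum of $A^2/(1+C)$ is $P_TF(P_T)$. Since $1/J_S^U(\boldsymbol P)=1+A^2/(1+C)$, this gives the upper bound.

The function $\lambda F(-\lambda)$ increases continuously and strictly from $0$ to $\infty$ on $(0,w_*)$, so $\lambda$ is well defined. Taking $\mu=-\lambda$ in (11) gives $\lambda A^2\le P_T-\lambda C$, with equality attainable. Thus

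$$\max Q=P_T/\lambda. \tag{13}$$

Since $J_S^L(\boldsymbol P)$ decreases with $Q$, the lower bound follows from Theorem 1. ∎

**Remark 2.** *Zero gains are handled by silencing sensors. If $\alpha_m=0$, sensor $m$ is not heard. If $\beta_m=0$, its output is independent of the source, the channel noise and the other inputs, so it only adds noise. In either case we may set $P_m=0$. Provided some sensor remains, the bounds (12) hold with these indices omitted from $F$ and $w_*$, and with $B$ unchanged.*

### B. Field Reconstruction

For weights $\gamma_m\ge0$, the FR distortion is $\frac1N\sum_m\gamma_m\mathbb E\|\boldsymbol U_m-\hat{\boldsymbol U}_m\|^2$, where each $\hat{\boldsymbol U}_m$ is a function of $\boldsymbol Y$.

**Theorem 3.** *For all nonnegative gains, powers and weights, $J_F^L(\boldsymbol P)\le J_F(\boldsymbol P)\le J_F^U(\boldsymbol P)$, where*

$$J_F^U(\boldsymbol P)=\sum_m\gamma_m\left(1+\beta_m^2-\frac{(c_m+\beta_mA)^2}{1+Q}\right), \tag{14}$$

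$$J_F^L(\boldsymbol P)=M\left(\frac{(1+B)\prod_m\gamma_m}{1+Q}\right)^{1/M}. \tag{15}$$

*Proof:* Under AF, $\mathbb E\{\boldsymbol U_m\boldsymbol Y^T\}=(c_m+\beta_mA)I$. The estimates $\hat{\boldsymbol U}_m=(c_m+\beta_mA)\boldsymbol Y/(1+Q)$ therefore attain (14).

For an arbitrary code, center the inputs as before, so that (7) holds. Stack the vectors $\sqrt{\gamma_m}\,\boldsymbol U_m$ into $\boldsymbol V\in\mathbb R^{MN}$. Since $\det(I+\boldsymbol\beta\boldsymbol\beta^T)=1+B$, the covariance of $\boldsymbol V$ has determinant $\big((1+B)\prod_m\gamma_m\big)^N$. Lemma 2 with $d=MN$ gives (15). ∎

**Remark 3.** *Expanding the square in (14) gives [1, (39)]. The lower bound [1, (40)] replaces the $\gamma_m$ in (15) by transformed weights $\gamma_m'$. These are the diagonal entries of $\operatorname{diag}(\boldsymbol\gamma)$ after conjugation by an orthogonal eigenvector matrix of $I+\boldsymbol\beta\boldsymbol\beta^T$. The two bounds agree for equal weights, but [1, (40)] can fail otherwise (Section IV-B). The form (15) is mentioned in [1, Remark 3] as a weaker alternative.*

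As in [1], we optimize the powers for unit field weights.

**Theorem 4.** *For positive gains and $\gamma_1=\dots=\gamma_M=1$,*

$$M\left(\frac{1+B}{1+P_T/\lambda}\right)^{1/M}\le J_F(P_T)\le M+B-\frac{P_T}{P_T-\lambda_1}. \tag{16}$$

*Here $\lambda$ is as in Theorem 2, and $\lambda_1$ is the unique solution in $\big(-w_*,\frac{1+B}{2+B}P_T\big)$ of*

$$\big((1+B)P_T-(2+B)\lambda_1\big)F(\lambda_1)=1. \tag{17}$$

*The two sides of (16) are the minima of (15) and (14) over feasible allocations.*

*Proof:* The lower bound follows from (13) and (15).

On the stated interval, the left side of (17) decreases continuously and strictly from $\infty$ to $0$. So $\lambda_1$ is well defined, and $\lambda_1<P_T$. Taking $\mu=\lambda_1$ in (11) gives

$$\big((1+B)P_T-(2+B)\lambda_1\big)A^2\le P_T+\lambda_1C,$$

which rearranges to

$$\frac{C+(2+B)A^2}{1+Q}\le\frac{P_T}{P_T-\lambda_1}. \tag{18}$$

Equality is attainable. For unit weights, (14) equals $M+B$ minus the left side of (18). ∎

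**Remark 4.** *The upper bound in (16) is [1, (44)]. Equation (17) is [1, (46)] multiplied by $\lambda_1$, once the sum there is read as multiplying the whole factor $-1-(1-P_T/\lambda_1)(1+B)$, as its derivation requires. The lower bound [1, (45)] has $P_T/\lambda$ in place of $1+P_T/\lambda$. It is the high-power asymptote of our bound, but is not itself a valid bound (Section IV-B).*

## IV. NUMERICAL RESULTS

### A. Conventions in the SR Bounds

Negative gains must be replaced by their absolute values before (5) is used. Let $\boldsymbol\beta=(1,1)$, $\boldsymbol\alpha=(1,-1)$ and $\boldsymbol P=(2,2)$. Substituting the signed gains would give the lower bound $5/9$. However, AF attains $3/7$ once the second sensor changes the sign of its output.

The root in Theorem 2 must also be specified. Let $\boldsymbol\alpha=\boldsymbol\beta=(1,1)$, $\boldsymbol r=(1/2,1)$ and $P_T=1$. The equation $\lambda F(-\lambda)=1$, which is [1, (22)], has the two roots $1\pm1/\sqrt3$. The larger would give a lower bound above $2/3$, whereas AF attains $6/11$.

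### B. Counterexamples to the Printed FR Lower Bounds

Let $\boldsymbol\alpha=\boldsymbol\beta=(1,1)$, $\boldsymbol P=(99,0)$ and $\boldsymbol\gamma=(1,0.01)$, so that $Q=99$. The unit eigenvectors of $I+\boldsymbol\beta\boldsymbol\beta^T$ have entries $\pm1/\sqrt2$, and hence $\gamma_1'=\gamma_2'=0.505$. The bound [1, (40)] asserts that

$$J_F(\boldsymbol P)\ge0.101\sqrt3>0.17.$$

But AF recovers $\boldsymbol U_1$ with distortion $0.02$, and the zero estimate of $\boldsymbol U_2$ has distortion $2$. Thus $J_F(\boldsymbol P)\le0.04$. The high-rate condition of [1, Appendix B] holds here: it requires the distortion divided by $M$ to be at most $0.505$.

For [1, (45)], take $M=1$. By (13) and (14), AF attains $(1+B)/(1+P_T/\lambda)$. For every $P_T>0$, this is smaller than the asserted lower bound $(1+B)\lambda/P_T$.

## V. CONCLUSIONS

The SR lower bound of Akyol and Mitra rests on two facts. With nonnegative gains, no centered code delivers more power than AF, and the received power limits how well any Gaussian vector can be estimated. Both facts have short proofs that work directly at every block length. They also yield the corrected FR lower bounds, and the single inequality (11) solves the associated allocation problems for positive gains. The argument does not determine the optimal distortion when the upper and lower bounds differ.

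## APPENDIX A
## GAUSSIAN MAXIMAL CORRELATION

**Lemma 1.** *Let $\boldsymbol G,\boldsymbol H$ be $t$-correlated, with $0\le t\le1$. Let $f:\mathbb R^N\to\mathbb R^N$ satisfy $\mathbb Ef(\boldsymbol G)=\boldsymbol 0$ and $\mathbb E\|f(\boldsymbol G)\|^2<\infty$. Then*

$$\mathbb E\big\|\mathbb E\{f(\boldsymbol G)|\boldsymbol H\}\big\|^2\le t^2\,\mathbb E\|f(\boldsymbol G)\|^2.$$

*Proof:* The claim is clear if $t=0$ or $f(\boldsymbol G)=\boldsymbol 0$ almost surely. Normalize $\mathbb E\|f(\boldsymbol G)\|^2=1$. For each $t\in(0,1]$, let $\phi(t)=\mathbb E\langle f(\boldsymbol G),f(\boldsymbol H)\rangle$, computed for a $t$-correlated pair.

Given $\boldsymbol H$, draw a conditionally independent copy $\boldsymbol G'$ of $\boldsymbol G$. Each of $\boldsymbol G,\boldsymbol G'$ is $t\boldsymbol H$ plus its own independent Gaussian noise, so they are $t^2$-correlated. Conditioning on $\boldsymbol H$ and using Cauchy–Schwarz,

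$$\phi(t)^2\le\mathbb E\big\|\mathbb E\{f(\boldsymbol G)|\boldsymbol H\}\big\|^2=\mathbb E\langle f(\boldsymbol G),f(\boldsymbol G')\rangle=\phi(t^2). \tag{19}$$

Next, let $n=\lfloor t^{-2}\rfloor$, take independent standard vectors $\boldsymbol H_0,\dots,\boldsymbol H_n$, and put

$$\tilde{\boldsymbol G}=t(\boldsymbol H_1+\dots+\boldsymbol H_n)+\sqrt{1-nt^2}\,\boldsymbol H_0.$$

This standard vector is $t$-correlated with each of $\boldsymbol H_1,\dots,\boldsymbol H_n$. The vectors $f(\boldsymbol H_j)$ are independent and centered, so Cauchy–Schwarz gives

$$n|\phi(t)|=\Big|\mathbb E\Big\langle f(\tilde{\boldsymbol G}),\sum_{j=1}^nf(\boldsymbol H_j)\Big\rangle\Big|\le\sqrt n. \tag{20}$$

Let $\kappa=\sup_{0<t\le1}|\phi(t)|/t$. Since $n\ge1/(2t^2)$, (20) shows that $\kappa\le\sqrt2$, so $\kappa$ is finite. Dividing (19) by $t^2$ shows that $\kappa^2\le\kappa$. Hence $\kappa\le1$ and $\phi(t^2)\le t^2$, which is the claim by the equalities in (19). ∎

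## APPENDIX B
## DISTORTION UNDER A RECEIVED POWER CONSTRAINT

**Lemma 2.** *Let $\boldsymbol V\sim\mathcal N(\boldsymbol 0,\Sigma)$ in $\mathbb R^d$, and let $\boldsymbol X$ be a random vector in $\mathbb R^N$ with $\mathbb E\|\boldsymbol X\|^2\le NQ$. Let $\boldsymbol Y=\boldsymbol X+\boldsymbol Z$, where $\boldsymbol Z$ is standard and independent of $(\boldsymbol V,\boldsymbol X)$. Then every $h:\mathbb R^N\to\mathbb R^d$ satisfies*

$$\frac1d\,\mathbb E\|\boldsymbol V-h(\boldsymbol Y)\|^2\ge\left(\frac{\det\Sigma}{(1+Q)^N}\right)^{1/d}.$$

*Proof:* We may assume that $\det\Sigma>0$ and that the left side is finite. Let $\delta$ be any number larger than the left side. Write $p_K$ for the density of $\mathcal N(\boldsymbol 0,K)$, and set

$$L=\frac{p_{\delta I}(\boldsymbol V-h(\boldsymbol Y))\;p_{(1+Q)I}(\boldsymbol Y)}{p_\Sigma(\boldsymbol V)\;p_I(\boldsymbol Z)}.$$

Average first over $\boldsymbol Z$, substituting $\boldsymbol y=\boldsymbol X+\boldsymbol z$. The result does not depend on $\boldsymbol X$. Averaging it over $\boldsymbol V$ gives

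$$\mathbb EL=\iint p_{\delta I}(\boldsymbol v-h(\boldsymbol y))\,p_{(1+Q)I}(\boldsymbol y)\,d\boldsymbol v\,d\boldsymbol y=1.$$

Since $\mathbb E\{\boldsymbol V^T\Sigma^{-1}\boldsymbol V\}=d$ and $\mathbb E\|\boldsymbol Z\|^2=N$, Jensen's inequality yields

$$0\ge2\,\mathbb E\ln L=\ln\frac{\det\Sigma}{\delta^d(1+Q)^N}+\left(d-\frac{\mathbb E\|\boldsymbol V-h(\boldsymbol Y)\|^2}\delta\right)+\left(N-\frac{\mathbb E\|\boldsymbol Y\|^2}{1+Q}\right).$$

The second term is nonnegative by the choice of $\delta$. The third is nonnegative because $\mathbb E\|\boldsymbol Y\|^2=\mathbb E\|\boldsymbol X\|^2+N$. Thus $\delta^d(1+Q)^N\ge\det\Sigma$ for every such $\delta$, which proves the lemma. ∎
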